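# Sharp Ridge Thresholds for Overfitting and Universal Consistency in Kernel Ridge Regression with Arbitrary Data Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast may the ridge of kernel ridge regression (KRR) decay with the sample size? Under a Gaussian design assumption, Kim found that a ridge $\delta=n^{-a}$, added to the Gram matrix, suppresses label noise exactly when $a<2/d_K$. Here $d_K$ is the effective dimension defined by Kolmogorov widths. We answer the question for actual kernels and arbitrary distributions, with no assumption on eigenfunctions and no clipping of predictions.

For pure noise, we bound the test error of every kernel in terms of the average of its squared widths. The distribution-free critical exponent is $\min\{1,2/d_K\}$ for every kernel with $d_K\ge2$ and for every smooth strictly positive definite kernel. For Matérn kernels of smoothness above one, a single distribution with a power-law spectrum overfits catastrophically at every larger exponent.

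For arbitrary targets, we give necessary and sufficient conditions for universal consistency. They cover Gaussian kernels and, in dimension at least three, all Matérn kernels, the Laplace kernel and the ReLU neural tangent kernel. KRR is universally consistent in mean square if and only if $\delta_n=o(n)$ and $\liminf\delta_n>0$. In $L_p$ with $p<2$, the critical exponent is $\min\{2/p-1,\,2/d_K\}$.

## 1 Introduction

### 1.1 Motivation and Background

For nearest-neighbor regression it is classical how much smoothing is needed. The rule is consistent for all distributions when the number of neighbors satisfies $k\to\infty$ and $k/n\to0$ [18], and neither condition can be dropped. For KRR, the distribution-free theory gives sufficient conditions. Once the ridge added to the Gram matrix tends to zero, sharp analyses rely on a Gaussian model of the features, on regularity of the eigenfunctions, or on clipping.

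Kim [10] proposed a geometric description of this range. Using the eigenlearning equations [15], he located the transition from benign to tempered overfitting at $\delta=n^{-2/d_K}$, where $d_K$ is Takhanov's effective dimension [19]. This dimension depends only on the kernel and the domain. It is therefore a natural candidate for a threshold valid for all distributions at once. We determine when it is one, and what replaces it otherwise.

### 1.2 Three Regimes of Overfitting

We use the terminology of [13]. Overfitting is **benign** if the excess risk tends to zero, **tempered** if it stays between positive constants, and **catastrophic** if it diverges. As in [10], we apply these terms to regularized estimators too.

### 1.3 Main Contributions

1. **A width bound for every kernel.** Theorem 4.1 bounds the noise error for every distribution, sample size and ridge, using only Kolmogorov widths.
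2. **The critical exponent for noise.** Theorems 4.2 and 4.3 give the exponent $\min\{1,2/d_K\}$ and, for Sobolev kernels of smoothness $\nu>1$, the order of the worst-case error.
3. **A characterization of universal consistency.** Theorem 5.1 identifies all ridge sequences that are universally consistent in mean square. A ridge that tends to zero, however slowly, has unbounded risk on some fixed distribution with bounded noiseless labels.
4. **The role of $d_K$ for arbitrary targets.** Theorem 5.2 gives the corresponding characterization in $L_p$. The effective dimension sets the threshold for $p\le 2d_K/(d_K+2)$, and the loss alone sets it for larger $p$.

### 1.4 Relation to Prior Work

Sufficient conditions for universal consistency are treated in [16], and leave-one-out analyses go back to [6, 21]. The closest distribution-free bound is due to Mourtada and Rosasco [14]. Their noise term is $(1+1/\delta)\,n^{-1}\sum_i\lambda_i/(\lambda_i+\delta/n)$, where $\lambda_i$ are the kernel eigenvalues. Combined with the eigenvalue bound of [19], it vanishes for $a<1/(1+d_K)$. We use their exchangeability argument, and add a bound on every order statistic of the leave-one-out variances. Worst-case bounds on the trace of the hat matrix, of the kind in (A.2), are studied in [9].

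Smaller ridges are covered in [1, 5, 12] under conditions on eigenfunctions or embeddings, which depend on the distribution. They are also covered in [17] for the clipped estimator. Haas et al. [8] proved inconsistency in mean square at $\delta=O(n^{-2/d_K})$ for Sobolev dot-product kernels and nearly uniform data on a sphere. Lemma C.1 is a general version of that lower bound.

It is known that unclipped least squares can fail by extrapolating to rare inputs [7, Chapter 10], [20]. Our counterexamples develop this idea to reach the exact thresholds for a fixed kernel. We know of no earlier necessary and sufficient condition on the ridge for universal consistency of unclipped KRR.

### 1.5 Organization of the Paper

Sections 2 and 3 fix notation and definitions. Section 4 treats pure noise, and Section 5 treats arbitrary targets. Section 6 interprets the thresholds, Section 7 lists what remains open, and Section 8 concludes. Complete proofs are in the appendices.

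## 2 Preliminaries

### 2.1 Notation and Basic Setup

Let $\mathcal X$ be a compact metric space and $K$ a continuous positive semidefinite kernel with $K(x,x)\le1$. Write $\mathcal H$ for its reproducing kernel Hilbert space and $\phi_x=K(x,\cdot)$. The kernel is *universal* if $\mathcal H$ is dense in $C(\mathcal X)$. Universal kernels are strictly positive definite.

The training pairs $(x_i,y_i)$, $i\le n$, and the test pair $(X,Y)$ are i.i.d. with law $P$. The input law is $\mu$, and $f^*(x)=\mathbb E[Y\mid X=x]$. The eigenvalues of $\Sigma=\mathbb E[\phi_X\otimes\phi_X]$ are $\lambda_1\ge\lambda_2\ge\cdots$. Positive constants $c,C$ may change between lines and never depend on $n$ or $\delta$.

### 2.2 Kernel Ridge Regression

For $\delta>0$,
$$\hat f=\arg\min_{f\in\mathcal H}\Big\{\sum_{i=1}^n(f(x_i)-y_i)^2+\delta\|f\|^2\Big\}.$$
Thus $\hat f(x)=\ell(x)^\top\mathbf y$ with $\ell(x)=(\mathbf K+\delta I)^{-1}\mathbf k_x$, where $\mathbf K$ is the Gram matrix and $\mathbf k_x=(K(x,x_i))_i$. If the loss is averaged instead of summed, the regularization parameter is $\rho=\delta/n$.

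Put $v(x;\delta)=\|\ell(x)\|^2$, which is nonincreasing in $\delta$. The posterior variance $\sigma^2(x;\delta)=K(x,x)-\mathbf k_x^\top\ell(x)$ has the standard representations
$$\sigma^2(x;\delta)=\min_{\ell\in\mathbb R^n}\Big\{\Big\|\phi_x-\sum_i\ell_i\phi_{x_i}\Big\|^2+\delta\|\ell\|^2\Big\}=\max_{f\ne0}\frac{f(x)^2}{\|f\|^2+\delta^{-1}\sum_if(x_i)^2}.\tag{2.1}$$
Equivalently, $\sigma^2(x;\delta)=\delta\langle\phi_x,(S+\delta)^{-1}\phi_x\rangle$ with $S=\sum_i\phi_{x_i}\otimes\phi_{x_i}$. It increases with $\delta$ and decreases when points are added. The minimizer in (2.1) is $\ell(x)$, so for $\delta'>\delta$,
$$\frac{\sigma^2(x;\delta')-\sigma^2(x;\delta)}{\delta'}\le v(x;\delta)\le\frac{\sigma^2(x;\delta)}{\delta}.\tag{2.2}$$

### 2.3 Kolmogorov Widths and Effective Dimension

Following [19], define
$$w_k=\inf_{\dim L\le k}\ \sup_{x\in\mathcal X}\operatorname{dist}(\phi_x,L),\qquad d_K=\limsup_{k\to\infty}\frac{\log k}{\log(1/w_k)},\qquad\alpha=1+\frac2{d_K}\in[1,\infty].$$
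By compactness, $w_k\to0$. For $\beta<\alpha$ we have $w_k^2\le C_\beta(k+1)^{1-\beta}$. Every $\mu$ satisfies $k\lambda_{2k}\le w_k^2$ [19].

### 2.4 Classes of Kernels

We call $K$ **smooth along an arc** if it is strictly positive definite and $s\mapsto\phi_{\gamma(s)}$ is $C^1$ for some injective path $\gamma:[0,1]\to\mathcal X$.

We call $K$ a **Sobolev kernel** of order $r=\nu+d/2$, $\nu>0$, if $\mathcal X$ is $[0,1]^d$ or $\mathbb S^d$ and $\mathcal H=W_2^r(\mathcal X)$ with equivalent norms. Matérn kernels of smoothness $\nu$ are examples. So are the Laplace kernel and the ReLU neural tangent kernel (NTK) with biases on the sphere [3], both with $\nu=1/2$. For $\nu>1$, Sobolev kernels are smooth along an arc.

The width $w_k$ is the distance from the embedding $\mathcal H\to C(\mathcal X)$ to the operators of rank at most $k$. The classical estimates for approximation and entropy numbers [4, Chapter 3] therefore give three facts about Sobolev kernels.

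- **(S1)** $w_k^2\asymp(k+1)^{1-\alpha}$, with $\alpha=1+2\nu/d$ and $d_K=d/\nu$.
- **(S2)** The uniform distribution on a coordinate cube has $\lambda_i\asymp i^{-\alpha}$.
- **(S3)** For $s\le1$, the unit ball of $\mathcal H$ is covered by $\exp(Cs^{-2/\alpha})$ sup-norm balls of radius $s$.

A $C^\infty$ kernel on the cube or sphere, such as the Gaussian kernel, has $\mathcal H$ continuously embedded in every Sobolev space. It satisfies the upper bounds in (S1) and (S3) with every finite exponent, so $d_K=0$. If universal, it is smooth along an arc.

## 3 Distribution-Free Overfitting and Consistency

If the labels are independent centered noise of variance one, the excess risk is
$$V_n(\mu,\delta)=\mathbb E\,v(X;\delta).$$
The overfitting coefficient $\mathcal E_0$ of [10] is the Gaussian design prediction for $1+V_n$. Define the worst-case error and the critical exponent by
$$V_n^*(\delta)=\sup_\mu V_n(\mu,\delta),\qquad a_K=\sup\{a\ge0:V_n^*(n^{-a})\to0\}.$$

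For $0<p\le2$, a deterministic ridge sequence $(\delta_n)$ is **universally $L_p$-consistent** if
$$\mathbb E|\hat f(X)-f^*(X)|^p\to0\quad\text{for every fixed }P\text{ with }\mathbb EY^2<\infty.$$

## 4 Sharp Thresholds for Pure Noise

**Theorem 4.1 (Width bound).** For every kernel, every $\mu$, and all $n\ge1$ and $\delta>0$,
$$V_n(\mu,\delta)\le\frac{\mathbb E\,\sigma^2(X;\delta)}\delta\le2\min_{k\ge0}\Big\{\frac k{n+1}+\frac{w_k^2}\delta\Big\}+\frac8{(n+1)\delta}\sum_{k=0}^nw_k^2 .$$

*Proof idea.* Among any $n+1$ points, the $m$-th largest leave-one-out posterior variance is at most $\delta+4w_{\lfloor m/2\rfloor}^2$. The test point is equally likely to have any rank. See Appendix A.

**Theorem 4.2 (Critical exponent).** Every kernel satisfies
$$\min\{1,2/d_K\}\le a_K\le2/d_K .$$
If $K$ is smooth along an arc, then $V_n^*(\delta)\ge c/(n\delta)$ for $n\ge4$ and $\delta\le c$. Consequently,
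$$a_K=\min\{1,2/d_K\}$$
whenever $d_K\ge2$ or $K$ is smooth along an arc.

*Proof idea.* For the bound $2/d_K$, spread the mass over points that maximize the Gram determinant. For the bound $1$, two nearby training points turn noise into a large slope, which KRR extrapolates to a rare test point. See Appendix B.

**Theorem 4.3 (Exact order and catastrophic overfitting).** Let $K$ be a Sobolev kernel with $\nu>1$.

(a) If $d_K\ne2$, then uniformly over large $n$ and $0<\delta\le1$,
$$V_n^*(\delta)\asymp\Big(\frac{n^{1-\alpha}}\delta\Big)^{1/\alpha}+\frac{n^{-a_K}}\delta .$$

(b) For any value of $d_K$, there is one distribution $\mu$ with $\lambda_i\asymp i^{-\alpha}$ such that
$$V_n(\mu,n^{-a})=n^{\,a-a_K+o(1)}\to\infty\qquad\text{for every }a>a_K .$$

*Proof idea.* We localize the extrapolation effect to a small cube, so that it survives whatever the sample does elsewhere. We then use many cubes at once. See Appendix C.

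An eigenvalue bound alone, which is the hypothesis in [10, Section 6], gives a strictly smaller threshold than the corresponding width bound.

**Proposition 4.4 (Majorized spectra).** Let $\beta>1$ and $a>0$. If $\lambda_i\le Ci^{-\beta}$, then $V_n(\mu,n^{-a})=O(n^{a-1+1/\beta})$. For each such $\beta$ and $a$, some kernel and distribution attain this order up to a factor $\log^2n$.

The proof is in Appendix B.

### Discussion

For $a\ge\alpha-1$, Kim's bound under Gaussian design is $\mathcal E_0=O(n^{a+1-\alpha})$. By Theorem 4.1 it holds for every distribution when $w_k^2=O(k^{1-\alpha})$ and $1<\alpha<2$. By Theorem 4.3 it is the exact worst-case order for Matérn kernels with $1<\nu<d/2$. For smooth kernels with $\alpha>2$ it does not extend to arbitrary distributions.

## 5 Universal Consistency

**Theorem 5.1 (Mean square).** Let $K$ be a universal kernel that is smooth along an arc, or a Sobolev kernel of order $r>3/2$. Then $(\delta_n)$ is universally $L_2$-consistent if and only if
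$$\delta_n/n\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\delta_n>0 .$$
These conditions are sufficient for every universal kernel.

For the two classes above, if $\liminf\delta_n=0$, there is a fixed distribution with $Y=f^*(X)\in[-1,1]$ for which
$$\limsup_{n\to\infty}\|\hat f-f^*\|_{L_2(\mu)}=\infty\quad\text{almost surely.}$$

For weaker losses a decaying ridge is allowed. Put $p_K=2/\alpha=2d_K/(d_K+2)$.

**Theorem 5.2 ($L_p$ loss).** Let $0<p<2$. The condition $\delta_n/n\to0$ is necessary for universal $L_p$-consistency. Assume that it holds.

(a) For every universal kernel, it is sufficient that $\delta_n\ge n^{-a}$ for some $a<\min\{2/p-1,\,2/d_K\}$.

(b) Let $K$ be a Sobolev kernel of order $r>3/2$, or a universal $C^\infty$ kernel on the cube or sphere. For $p\ne p_K$, the sequence $(\delta_n)$ is universally $L_p$-consistent if and only if
$$\begin{cases}\liminf_n\,n^{2/p-1}\delta_n>0,&p>p_K,\\[2pt] n^{2/d_K}\delta_n\to\infty,&p<p_K.\end{cases}$$
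At $p=p_K$ the second condition is necessary, and $n^{2/d_K}\delta_n/\log^\alpha n\to\infty$ is sufficient.

*Proof idea.* Above the width threshold, $\hat f(X)\to f^*(X)$ in probability. What remains is uniform integrability. The estimator can be as large as $\sqrt{n/\delta}$ on a set of mass about $1/n$, and a covering argument bounds the contribution of all smaller values (Appendix D).

For necessity we place labels $0$ and $1$ on two nearby points, or on two nearby parallel layers of points. Layers handle nondifferentiable kernels, because a normal derivative averaged over a hypersurface is a bounded functional on $W_2^r$ when $r>3/2$. Infinitely many such configurations are then combined into one distribution (Appendix E).

## 6 Interpretation via Effective Dimension $d_K$

The table lists the critical exponent $a$ for $\delta=n^{-a}$.

| Kernel | Gaussian design | Pure noise, $L_2$ | All targets, $L_p$, $p\le2$ |
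|---|---|---|---|
| Laplace or NTK, $d\ge3$ | $1/d$ | $1/d$ | $\min\{2/p-1,\,1/d\}$ |
| Matérn, $\nu>1$ | $2\nu/d$ | $\min\{1,2\nu/d\}$ | $\min\{2/p-1,\,2\nu/d\}$ |
| Gaussian | $\infty$ | $1$ | $2/p-1$ |

Two mechanisms compete. At $\delta\approx w_n^2$ the estimator begins to fit a positive fraction of the noise, and this is the transition that the Gaussian model detects. The estimator also extrapolates to inputs it has not seen. For pure noise, the cost of extrapolation is controlled by $\sum_{k\le n}w_k^2$. With power-law widths, this sum is dominated by its last terms when $d_K>2$ and by its first terms when $d_K<2$, which explains the transition at $d_K=2$.

In particular, the Gaussian kernel does not need an exponentially small ridge (compare [10, Section 7.1]) to overfit catastrophically in the worst case. Any $\delta_n=o(1/n)$ suffices.

## 7 Open Problems and Future Directions

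**Boundary cases.** Our upper and lower bounds differ by a logarithmic factor at $d_K=2$ in Theorem 4.3(a), and at $p=p_K$ in Theorem 5.2(b).

**Rough kernels in low dimension.** Theorem 5.1 leaves necessity open for $r\le3/2$, and our counterexample cannot extend to all such kernels. For the Laplace kernel on $[0,1]$, truncating a function to $[-1,1]$ does not increase its norm. Labels in $[-1,1]$ therefore give $|\hat f|\le1$.

**Regular distributions.** Our catastrophic examples use atoms at very different scales. It would be useful to know how the thresholds change when $\mu$ is only assumed to have a bounded density.

## 8 Conclusion

The threshold $2/d_K$ needs no Gaussian assumption for pure noise when $d_K\ge2$. For the standard kernels of Theorem 5.2, it also holds for arbitrary targets when $p\le p_K$. Beyond these ranges, for the kernels in the table, extrapolation to rare inputs sets the threshold. In mean square, universal consistency then holds exactly when the ridge is $o(n)$ and bounded away from zero.

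## A Leave-One-Out Estimates and Proof of Theorem 4.1

Take $N=n+1$ labeled points, with hat matrix $\mathbf H=\mathbf K(\mathbf K+\delta I)^{-1}$ and residuals $\mathbf e=(I-\mathbf H)\mathbf y$. A subscript $-i$ means that point $i$ is omitted. Put $t_i=\sigma_{-i}^2(x_i;\delta)/\delta$. Block inversion gives the usual identities
$$\mathbf H_{ii}=\frac{t_i}{1+t_i},\qquad\hat f_{-i}(x_i)=(\mathbf{Hy})_i-t_i\mathbf e_i=(1+t_i)\sum_{j\ne i}\mathbf H_{ij}y_j.\tag{A.1}$$
For i.i.d. data we regard point $N$ as the test point.

**Lemma A.1.** For any points, any set $I$ of $m$ indices and any $k\ge0$,
$$\sum_{i\in I}\mathbf H_{ii}\le k+mw_k^2/\delta.\tag{A.2}$$
Moreover, the $m$-th largest of the $t_i$ satisfies $t_{(m)}\le1+4w_{\lfloor m/2\rfloor}^2/\delta$.

*Proof.* Let $s_1\ge\dots\ge s_m$ be the eigenvalues of the Gram matrix of $I$. Deleting the points outside $I$ can only increase $t_i$ for $i\in I$. Applying (A.1) to the smaller set gives
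$$\sum_{i\in I}\frac1{1+t_i}\ge\sum_{j=1}^m\frac\delta{s_j+\delta}.\tag{A.3}$$
By the Eckart–Young theorem, $\sum_{j>k}s_j\le\sum_{i\in I}\operatorname{dist}(\phi_{x_i},L)^2$ whenever $\dim L\le k$. Hence
$$\sum_{j>k}s_j\le mw_k^2.\tag{A.4}$$
Subtracting both sides of (A.3) from $m$ and using (A.4) gives (A.2).

Now let $I$ index the $m$ largest $t_i$, and take $k=\lfloor m/2\rfloor$. At least $m/2$ eigenvalues have index above $k$, and their mean is at most $2w_k^2$. By (A.3) and convexity,
$$\frac m{1+t_{(m)}}\ge\frac{m/2}{1+2w_k^2/\delta}.$$
This is the second claim. ∎

If $w_k^2\le C(k+1)^{1-\beta}$ with $\beta>1$, and $|I|\ge\delta$, then the choice $k=\lceil(|I|/\delta)^{1/\beta}\rceil$ gives
$$\sum_{i\in I}\mathbf H_{ii}\le C(|I|/\delta)^{1/\beta}.\tag{A.5}$$

*Proof of Theorem 4.1.* The first inequality is (2.2). For $t\ge0$ we have $t\le2t/(1+t)+(t-1)_+$. By exchangeability and Lemma A.1,
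$$\frac{\mathbb E\sigma^2(X;\delta)}\delta=\frac1N\mathbb E\sum_it_i\le\frac2N\mathbb E\operatorname{tr}\mathbf H+\frac4{N\delta}\sum_{m=1}^Nw_{\lfloor m/2\rfloor}^2 .$$
Apply (A.2) to the trace, and note that each width occurs at most twice in the last sum. ∎

## B Proofs of Theorem 4.2 and Proposition 4.4

### The lower bound on $a_K$

Since $w_k\to0$, Theorem 4.1 gives $V_n^*(1)\to0$. If $0<a<\min\{1,\alpha-1\}$, choose $\beta$ with $1+a<\beta<\min\{2,\alpha\}$. The same theorem gives
$$V_n^*(n^{-a})\le Cn^{(1+a-\beta)/\beta}+Cn^{1+a-\beta}\to0.$$

### The bound $a_K\le2/d_K$

If $a>2/d_K$, then $w_{n-1}^2\ge n^{-a}=\delta$ for infinitely many $n$. For such $n$, choose $n$ points maximizing the Gram determinant. The maximum is positive because $w_{n-1}>0$. Each of their features is at distance at least $w_{n-1}$ from the span of the others, since otherwise replacing it would increase the determinant.

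Let $\mu$ be uniform on these points. With probability $(1-1/n)^{n-1}\ge1/e$, the test input occurs exactly once in the training set. By (A.1) applied to the training set, the weight on that observation is $t/(1+t)$ with $t\ge w_{n-1}^2/\delta\ge1$. Thus $V_n^*(\delta)\ge1/(4e)$.

### Kernels smooth along an arc

**Lemma B.1.** Let $K$ be smooth along an arc and let $F\subset\mathcal X$ be finite. There are distinct points $z_s\notin F$, for small $s\ge0$, and $g,\psi\in\mathcal H$ such that $g$ vanishes on $F\cup\{z_0\}$ and, as $s\to0$,
$$(\phi_{z_s}-\phi_{z_0})/s\to\psi,\qquad g(z_s)/s\to1.$$

*Proof.* Take an open interval on which $\gamma$ avoids $F$. Let $u(s)$ be the component of $\phi_{\gamma(s)}$ orthogonal to $\{\phi_x:x\in F\}$. It is nonzero by strict positive definiteness. If $u'(s)$ were always a multiple of $u(s)$, then $u/\|u\|$ would be constant, which again contradicts strict positive definiteness.

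So at some $s_0$ the derivative $\psi$ of $\phi_{\gamma(s)}$ lies outside the span of the features of $F\cup\{\gamma(s_0)\}$. Choose $g$ orthogonal to this span with $\langle g,\psi\rangle=1$, and put $z_s=\gamma(s_0+s)$. ∎

Apply the lemma with $F=\emptyset$, and let $0<\tau<\eta$ be small. Suppose that the sample consists of one copy of $z_\tau$ and $n-1$ copies of $z_0$. Taking $f=g$ in (2.1) gives
$$\sigma^2(z_\eta;\tau^2)\ge c_0\eta^2,\qquad c_0=\frac1{4(\|g\|^2+4)}.$$
Taking weight $\eta/\tau$ on $z_\tau$ and weight $1-\eta/\tau$ on one copy of $z_0$ gives
$$\sigma^2(z_\eta;\delta)\le o(\eta^2)+2\delta\eta^2/\tau^2$$
as $\eta\to0$, uniformly in $\tau<\eta$.

Fix $\eta$ so that the first term is at most $c_0\eta^2/4$. Set $\tau^2=8\delta/c_0$, which is below $\eta^2$ for small $\delta$. By (2.2), $v(z_\eta;\delta)\ge c_0\eta^2/(2\tau^2)=c/\delta$.

Give mass $1/n$ to each of $z_\tau$ and $z_\eta$, and the rest to $z_0$. The required sample has probability $(1-2/n)^{n-1}\ge c$. Hence $V_n^*(\delta)\ge c/(n\delta)$, which completes the proof of Theorem 4.2. ∎

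### Proof of Proposition 4.4

At ridge $1$ we have $t_i\le1$, so $t_i\le2\mathbf H_{ii}$. Applying the Eckart–Young theorem with the top $k$ eigenvectors of $\Sigma$ gives $\mathbb E\operatorname{tr}\mathbf H\le k+N\sum_{i>k}\lambda_i$. With $k=\lceil n^{1/\beta}\rceil$ and $\delta\le1$, it follows that
$$V_n(\mu,\delta)\le\mathbb E\sigma^2(X;1)/\delta\le Cn^{1/\beta-1}/\delta .$$

For sharpness, let $(b_i)$ be the standard basis of $\ell_2$. Use the linear kernel on the compact set consisting of $0$ and the points $b_i/\log i$ and $\tau_ib_i$, where $\tau_i=i^{-a\beta/2}$ and $i\ge i_0$ is large. Give each of these two points mass $i^{-\beta}$, and give the rest to $0$. Then $\lambda_i\le2i^{-\beta}$.

For each $i\in[n^{1/\beta},2n^{1/\beta}]$, with probability at least $c$ the sample contains $\tau_ib_i$ once and omits $b_i/\log i$. At the omitted point,
$$v=\frac{\tau_i^2}{(\tau_i^2+n^{-a})^2\log^2i}\ge\frac{cn^a}{\log^2n}.$$
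Multiplying by its mass and summing over $i$ proves the claim. ∎

## C Proof of Theorem 4.3

Write $u=n^{1-\alpha}/\delta$.

**Lemma C.1.** Suppose that $1<\alpha<\infty$, $w_k^2\le C(k+1)^{1-\alpha}$ and $\lambda_i\ge ci^{-\alpha}$. For large $n$ and $0<\delta\le1$,
$$\mathbb E\min\{v(X;\delta),1\}\ge c\min\{1,u^{1/\alpha}\}.$$

*Proof.* Put $D=(n/\delta)^{1/\alpha}=nu^{1/\alpha}$ and $m=\lceil D\rceil$. Since $v$ is nonincreasing in $\delta$, we may assume $D\le\theta n$ for a small constant $\theta$. The constants below do not depend on $\theta$. By (A.1) and $\sum_j\mathbf H_{ij}^2\le1$,
$$N\,\mathbb E\min\{v,1\}\ge\mathbb E\operatorname{tr}\mathbf H^2-\mathbb E\sum_i\mathbf H_{ii}^2.\tag{C.1}$$

By (A.5), the $m$ largest diagonal entries sum to at most $C(m/\delta)^{1/\alpha}\le C\theta^{1/\alpha}D$. Each other diagonal entry is thus at most $C\theta^{1/\alpha}$, and $\operatorname{tr}\mathbf H\le CD$. Hence $\sum_i\mathbf H_{ii}^2\le C\theta^{1/\alpha}D$.

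Choose an orthogonal projection $\Pi$ of codimension at most $m$ with $\sup_x\|\Pi\phi_x\|^2\le CD^{1-\alpha}\le C\theta\delta\le\delta$. Replacing $\phi_x$ by $\Pi\phi_x$ decreases the Gram matrix, and hence $\operatorname{tr}\mathbf H$. It also makes all $t_i\le1$. The new covariance $\Sigma'=\Pi\Sigma\Pi$ has at least $m$ eigenvalues that are at least $\lambda_{2m}\ge c\delta/n$. The map $S\mapsto\langle\phi,(S+\delta)^{-1}\phi\rangle$ is convex, so Jensen's inequality gives
$$\mathbb E\operatorname{tr}\mathbf H\ge\frac N2\operatorname{tr}\big(\Sigma'(n\Sigma'+\delta)^{-1}\big)\ge c_1D.$$

By (A.4), the eigenvalues of $\mathbf H$ beyond the first $Mm$ sum to at most $CM^{1-\alpha}D$. Fix an integer $M$ making this at most $c_1D/2$. The Cauchy–Schwarz inequality gives $\mathbb E\operatorname{tr}\mathbf H^2\ge(c_1D/2)^2/(Mm)\ge cD$. Taking $\theta$ small in (C.1) finishes the proof. ∎

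All Sobolev constructions take place in a fixed small cube $U$ in the interior of a coordinate chart. A smooth function supported in $U$ has $\mathcal H$-norm at most a constant times its $W_2^r(\mathbb R^d)$-norm. By duality, a finite signed measure $\Lambda$ on $U$ satisfies
$$\Big\|\int\phi_x\,d\Lambda(x)\Big\|^2\le C\int|\widehat\Lambda(\xi)|^2(1+|\xi|^2)^{-r}d\xi.\tag{C.2}$$

**Lemma C.2.** Let $\nu>1$. There are constants $J,c_2,c_3$ with the following property. Every open cube $Q\subset U$ of side $h$ contains, for each $\delta\le c_2h^{2\nu}$, a set $Z$ of $J-1$ points and a further point $x$ such that
$$v(x;\delta)\ge c_3h^{2\nu}/\delta$$
whenever the training inputs in $Q$ consist of one copy of each point of $Z$.

*Proof.* Put $R=h/4$ and use rescaled coordinates $y\mapsto z+Ry$, where $z$ is the center of $Q$. Let $q=\lfloor\nu\rfloor$ and fix $b\in(0,1]$ with $1+b<\nu$. Fix a unisolvent set $G\subset\{1<|y|<2\}$ for polynomials of degree at most $q$, with Lagrange basis $(L_y)_{y\in G}$. For $0<\tau<\eta<1/2$, take $Z=G\cup\{0,\tau e_1\}$ and $x=\eta e_1$. Define
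$$\Lambda_0f=f(\eta e_1)-f(0)-\frac\eta\tau\big(f(\tau e_1)-f(0)\big),\qquad\Lambda f=\Lambda_0f-\sum_{y\in G}(\Lambda_0L_y)f(y).$$

We have $|\Lambda_0f|\le\min\{2\eta\sup|\partial_1f|,\ \eta^2\sup|\partial_1^2f|\}$, with suprema over the segment $[0,\eta e_1]$. Also $\Lambda$ annihilates polynomials of degree at most $q$. Therefore
$$|\widehat\Lambda(\xi)|\le C\eta^2|\xi|^{q+1}\quad(|\xi|\le1),\qquad|\widehat\Lambda(\xi)|\le C(\eta|\xi|)^{1+b}\quad(|\xi|\ge1).$$
Since $1+b<\nu<q+1$, we get $\int|\widehat\Lambda(\xi)|^2|\xi|^{-2\nu-d}d\xi\le C\eta^{2+2b}$. Use the coefficients of $-\Lambda$ on $Z$ as weights in (2.1). By (C.2) and scaling,
$$\sigma^2(x;\delta)\le C\eta^{2+2b}R^{2\nu}+C\delta\eta^2/\tau^2.$$
Choose $\tau^2=\delta\eta^{-2b}R^{-2\nu}$, so that the right side is at most $C\eta^{2+2b}R^{2\nu}$.

Next take a fixed smooth function supported in $\{|y|<1\}$ and equal to $y_1$ on $\{|y|\le1/2\}$. In the original coordinates its squared norm is at most $CR^{-2\nu}$. It vanishes at every training input except one, where it equals $\tau$. With $\delta'=\tau^2R^{2\nu}=\delta\eta^{-2b}$, formula (2.1) gives $\sigma^2(x;\delta')\ge c\eta^2R^{2\nu}$.

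Fix $\eta$ so small that this is at least twice the preceding upper bound. Then (2.2) proves the claim. The requirement $\tau<\eta$ holds if $c_2$ is small. ∎

Suppose that each of these $J$ points has mass $\pi\in[1/(2n),1/n]$ and that $Q$ has no other mass. For $n\ge2J$, the event in Lemma C.2 has probability
$$\frac{n!}{(n-J+1)!}\,\pi^{J-1}(1-J\pi)^{n-J+1}\ge c.$$
Thus $k$ disjoint cubes of this kind give
$$V_n(\mu,\delta)\ge c\,\frac kn\,\frac{h^{2\nu}}\delta.\tag{C.3}$$

**Proof of (a).** The upper bound follows from Theorem 4.1 and (S1). Lemma C.1 and (S2) give $V_n^*\ge c\min\{1,u^{1/\alpha}\}$. We combine this with (C.3), placing unused mass outside the cubes.

Let $\alpha<2$, so that the claimed order is $u^{1/\alpha}+u$. For bounded $u$, Lemma C.1 suffices. For large $u$, take $k=\lfloor n/(2J)\rfloor$ and $h\asymp k^{-1/d}$ to obtain $V_n^*\ge cu$.

Let $\alpha>2$. Taking $k=1$ gives $V_n^*\ge c/(n\delta)$ for small $\delta$. For $\delta\ge c$, the same bound follows from Lemma C.1. If $u\le1$, that lemma also supplies the term $u^{1/\alpha}$. If $u\ge1$, then $u^{1/\alpha}\le u\le1/(n\delta)$. ∎

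**Proof of (b).** For integers $j\ge j_0$ and $1\le l\le j^2$, reserve disjoint cubes of side $cj^{-4}$ in one half of $U$. This is possible because their side lengths are summable. Put $k_j=\lfloor2^jj^{-4}\rfloor$ if $\alpha<2$, and $k_j=1$ otherwise.

Inside cube $(j,l)$ take $k_j$ disjoint cubes of side $h_j\asymp j^{-4}k_j^{-1/d}$. If $2^{-l}\le c_2h_j^{2\nu}$, place in each of them the configuration of Lemma C.2 for ridge $2^{-l}$, with mass $2^{-j-1}$ per point. For large $j_0$ the total mass is at most $1/2$. Spread the rest uniformly over a cube in the other half of $U$. Then (S2) and $k\lambda_{2k}\le w_k^2$ give $\lambda_i\asymp i^{-\alpha}$.

Fix $a>a_K$. For $2^j\le n<2^{j+1}$, take $l=\lfloor aj\rfloor$. For large $n$ the configurations with this index are present, and $n^{-a}\le2^{-l}$. Monotonicity in the ridge and (C.3) give
$$V_n(\mu,n^{-a})\ge c\,k_jh_j^{2\nu}2^l/n=n^{a-a_K-o(1)}.$$
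Theorem 4.1 gives the matching upper bound. ∎

## D Sufficiency in Theorems 5.1 and 5.2

Throughout, $K$ is universal and $\rho=\delta_n/n\to0$. It is enough to prove convergence for $|Y|\le1$, together with the bound
$$\mathbb E|\hat f(X)|^p\le C(\mathbb EY^2)^{p/2}\tag{D.1}$$
for all distributions and large $n$. Indeed, $\hat f$ and $f^*$ are linear in the labels, so (D.1) allows us to truncate $Y$.

### Convergence in probability

**Lemma D.1.** If $|Y|\le1$ and $\mathbb E\operatorname{tr}\mathbf H=o(n)$, then $(\mathbf{Hy})_N-f^*(x_N)\to0$ in $L_2$. Moreover, $t_N\to0$ and $\hat f(X)-f^*(X)\to0$ in probability.

*Proof.* Identify functions with their vectors of values. For $g\in\mathcal H$, the definition of KRR gives $\|(I-\mathbf H)g\|_2^2\le\delta\|g\|^2$. Since $0\preceq\mathbf H\preceq I$ and the conditional noise variance is at most one,
$$\frac1N\mathbb E\|\mathbf{Hy}-f^*\|_2^2\le\frac{\mathbb E\operatorname{tr}\mathbf H}N+2\|f^*-g\|_{L_2(\mu)}^2+2\rho\|g\|^2.$$
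Density of $\mathcal H$ and exchangeability prove the first claim. Next, $\mathbb E[t_N/(1+t_N)]=\mathbb E\operatorname{tr}\mathbf H/N\to0$ and $\mathbb E\,\mathbf e_N^2\le1$. Hence $t_N$ and $t_N\mathbf e_N$ tend to zero in probability, and (A.1) applies. ∎

### The case $p=2$

Suppose that $\delta_n\ge c$. Then $\operatorname{tr}\mathbf H=o(n)$ uniformly, by (A.2), and $t_N\le1/c$. By Lemma D.1, $\mathbf e_N=y_N-(\mathbf{Hy})_N$ is a bounded variable plus a term tending to zero in $L_2$. So $t_N\mathbf e_N\to0$ in $L_2$, and (A.1) gives convergence.

For general labels, (A.1) and exchangeability give $\mathbb E\hat f(X)^2\le(1+1/c)^2\,\mathbb EY^2$, which is (D.1).

### A tail bound

Let $\mathrm{Ent}_n(s)$ be the supremum, over all $2n$-tuples of inputs, of the logarithm of the $s$-covering number of the unit ball of $\mathcal H$ in the maximum norm on those inputs. The next lemma uses the classical symmetrization argument for margin bounds [2].

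**Lemma D.2.** If $|Y|\le1$, then $|\hat f|\le\rho^{-1/2}$ and, for $t>0$,
$$\mathbb P(|\hat f(X)|>t)\le\frac{18}{t^2}+\frac3n\,\mathrm{Ent}_n\big(t\sqrt\rho/3\big).$$

*Proof.* Condition on $n$ pairs of labeled examples. In each pair, a fair coin assigns one example to training and the other to testing. For every assignment,
$$\|\hat f\|\le\rho^{-1/2},\qquad\sum_{\rm train}\hat f(x_i)^2\le n.\tag{D.2}$$
Take a minimal $t/3$-net $\mathcal G$, on the $2n$ inputs, of the ball of radius $\rho^{-1/2}$. For $g\in\mathcal G$, let $A_g$ and $B_g$ count the test and training inputs, respectively, at which $|g|>2t/3$.

Each pair contributes to $\mathbb E\exp((A_g-2B_g)/3)$ a factor equal to $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2$. All three are at most one. By Jensen's inequality, $\mathbb E\max_g(A_g-2B_g)\le3\log|\mathcal G|$.

For $g$ nearest to $\hat f$, every test input with $|\hat f|>t$ is counted by $A_g$. Every training input counted by $B_g$ has $|\hat f|>t/3$, so $B_g\le9n/t^2$. Dividing by $n$ proves the claim. ∎

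For $p<2$ and $T\ge1$, integrating the tail gives
$$\mathbb E\big(|\hat f(X)|^p-T^p\big)_+\le CT^{p-2}+CI_n,\qquad I_n=\frac1{n\rho^{p/2}}\int_{\sqrt\rho}^1s^{p-1}\mathrm{Ent}_n(s/3)\,ds.\tag{D.3}$$
The proof of Lemma D.2 was conditional on the pairs and used the labels only through (D.2). For general labels it therefore applies after dividing them by $B=(n^{-1}\sum_{i=1}^{2n}y_i^2)^{1/2}$. Since $\mathbb EB^p\le(2\mathbb EY^2)^{p/2}$, (D.1) holds whenever $I_n$ is bounded.

If $I_n\to0$ and $\mathbb E\operatorname{tr}\mathbf H=o(n)$, then (D.3) gives uniform integrability, and Lemma D.1 gives consistency.

### Proof of Theorem 5.2(a)

The case $a\le0$ follows from $p=2$. Otherwise choose $\beta$ with $1+a<\beta<\min\{2/p,\alpha\}$. By (A.5), $\operatorname{tr}\mathbf H\le C\rho^{-1/\beta}=o(n)$.

We use the dual Sudakov inequality [11, Section 3.3]. For a seminorm $|\cdot|_*$ on a Euclidean space, it says that the unit ball has an $s$-net of size at most $\exp(C(\mathbb E|\Gamma|_*/s)^2)$, where $\Gamma$ is a standard Gaussian vector.

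Split $f$ into its projection on a nearly optimal $k$-dimensional subspace and the remainder. Cover the first part by a volume argument. The values of the remainder are inner products with $2n$ vectors of norm at most $C(k+1)^{(1-\beta)/2}$, so the dual Sudakov inequality covers the second part. For $s\le1$ this gives
$$\mathrm{Ent}_n(s)\le k\log(C/s)+C(k+1)^{1-\beta}s^{-2}\log(2n).$$
With $k=\lceil s^{-2/\beta}\rceil$ we obtain $\mathrm{Ent}_n(s)\le Cs^{-2/\beta}\log(2n/s)$. Since $p<2/\beta$, it follows that $I_n\le C\rho^{-1/\beta}(\log n)/n\to0$. ∎

### Sufficiency in Theorem 5.2(b)

For a $C^\infty$ kernel, let $\alpha$ denote here any finite number above $2/p$. In every case the hypothesis implies $n^\alpha\rho\to\infty$, so $\operatorname{tr}\mathbf H=o(n)$ by (A.5). By (S3), $\mathrm{Ent}_n(s)\le Cs^{-2/\alpha}$.

If $p<2/\alpha$, then $I_n\le C\rho^{-1/\alpha}/n\to0$. If $p=2/\alpha$, an extra factor $\log n$ appears, and the stronger hypothesis absorbs it.

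Let $p>2/\alpha$ and $n\rho^{p/2}\ge c$. Then $I_n$ is bounded, which gives (D.1). Now take $|Y|\le1$ and fix $s_0\in(0,1)$. The levels $T\le t\le s_0\rho^{-1/2}$ contribute at most $CT^{p-2}+Cs_0^{p-2/\alpha}$ to the tail integral behind (D.3). It remains to show that the higher levels contribute $o(1)$.

Partition $\mathcal X$ into finitely many Borel cells on which $\|\phi_x-\phi_{x'}\|\le s_0/2$. If $|\hat f|>s_0\rho^{-1/2}$ somewhere in a cell, then $|\hat f|>s_0\rho^{-1/2}/2$ on the whole cell. By (D.2), that cell holds at most $4n\rho/s_0^2=o(n)$ training points. For a cell of positive mass this has exponentially small probability. The higher levels therefore contribute at most $C\rho^{-p/2}e^{-cn}\to0$.

Letting $T\to\infty$ and $s_0\to0$ gives uniform integrability, and Lemma D.1 finishes the proof. ∎

## E Necessity in Theorems 5.1 and 5.2

If $X=x$ and $Y=1$ almost surely, then $\hat f(x)=K(x,x)/(K(x,x)+\rho)$. So $\rho\to0$ is necessary.

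For a Sobolev kernel, suppose that $n^{\alpha-1}\delta_n$ is bounded along a subsequence. Take the distribution in (S2), with independent random signs as labels, so that $f^*=0$. Along this subsequence, Khintchine's inequality and Lemma C.1 give
$$\mathbb E|\hat f(X)|^p\ge c\,\mathbb Ev^{p/2}\ge c\,\mathbb E\min\{v,1\}\ge c.$$
So $n^{2/d_K}\delta_n\to\infty$ is necessary for every $p\le2$.

The remaining claims follow from the next proposition. Note that $p_K<2$ for Sobolev kernels.

**Proposition E.1.** Let $0<p\le2$. Suppose that $K$ is smooth along an arc, or is a Sobolev kernel with $r>3/2$ and $p>p_K$. If $\liminf n^{2/p}\rho_n=0$, then some distribution with $Y=f^*(X)\in[-1,1]$ satisfies $\limsup_n\int|\hat f|^pd\mu=\infty$ almost surely.

### Step 1: two nearby layers

Let $F$ be a finite set with prescribed labels in $[-1,1]$. We claim that there are $\psi\in\mathcal H$, $C_F>0$ and $\zeta\in[0,p)$ with the following property. For every small $\varepsilon>0$ there are pairs of points $(z_j,z_j')$, $j\le M=\lceil\varepsilon^{-\zeta}\rceil$, and a function $f_\varepsilon\in\mathcal H$ such that:

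1. $f_\varepsilon$ takes the prescribed values on $F$, and $f_\varepsilon(z_j)=0$, $f_\varepsilon(z_j')=1$ for all $j$;
2. $\|f_\varepsilon\|\le C_F/\varepsilon$;
3. $\psi_\varepsilon:=(M\varepsilon)^{-1}\sum_j(\phi_{z_j'}-\phi_{z_j})\to\psi$ as $\varepsilon\to0$.

If $K$ is smooth along an arc, take $\zeta=0$ and the single pair $(z_0,z_\varepsilon)$ from Lemma B.1. Choose $g_0\in\mathcal H$ with the prescribed values on $F$ and $g_0(z_0)=0$. Then
$$f_\varepsilon=g_0+\frac{1-g_0(z_\varepsilon)}{g(z_\varepsilon)}\,g$$
has the required properties.

There remains the Sobolev case with $\nu\le1$ and $r>3/2$, which forces $d\ge2$. Here
$$p>2/\alpha\ge2/(1+\nu)>2-2\nu,$$
so we can choose $0<\nu'<\nu$ and $\zeta$ with $2-2\nu'<\zeta<p$.

Center the coordinates in a closed ball inside $U$ that avoids $F$. Choose a smooth $g_0$ that takes the prescribed values on $F$ and vanishes on the ball. Choose a smooth $g$ supported in the ball and equal to the first coordinate near its center. Let $\omega$ be a smooth probability density on the hyperplane orthogonal to $e_1$, supported close to the center. Draw $z_1,\dots,z_M$ independently from $\omega$ and set $z_j'=z_j+\varepsilon e_1$. Then $f_\varepsilon=g_0+g/\varepsilon$ satisfies 1 and 2.

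Write $\xi=(\xi_1,\xi')$. The mean of $\psi_\varepsilon$ corresponds to a signed measure with Fourier transform $\widehat\omega(\xi')(e^{-i\varepsilon\xi_1}-1)/\varepsilon$. This converges pointwise and is dominated by $|\xi_1||\widehat\omega(\xi')|$. Since $r>3/2$,
$$\int\xi_1^2\,|\widehat\omega(\xi')|^2(1+|\xi|^2)^{-r}d\xi<\infty.$$
By (C.2) and dominated convergence, the means converge to some $\psi\in\mathcal H$. Also, (C.2) gives $\|\phi_{z+\varepsilon e_1}-\phi_z\|^2\le C\varepsilon^{2\nu'}$, and hence
$$\mathbb E\|\psi_\varepsilon-\mathbb E\psi_\varepsilon\|^2\le C\varepsilon^{2\nu'-2}/M\to0.$$
For each $\varepsilon$, fix a realization whose squared deviation is at most this bound. Then 3 holds.

### Step 2: one bad sample size

Call a distribution *simple* if it has finite support and its labels are a function of the input with values in $[-1,1]$. Let $P_0$ be simple, $\theta\in(0,1)$ and $A>0$. We show that, for arbitrarily large $n$, there is a simple $P_1\ge(1-\theta)P_0$, with input law $\mu_1$, such that
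$$P_1^{\,n}\Big(\int|\hat f|^pd\mu_1\ge A\Big)\ge1-\theta.\tag{E.1}$$

Apply Step 1 to the labeled support of $P_0$. Work along a subsequence on which $n^{2/p}\rho\to0$, and put
$$\varepsilon=n^{-1/p}\max\{(n^{2/p}\rho)^{1/4},\ 1/\log n\}.$$
Then $\rho/\varepsilon^2\to0$, $n\varepsilon^p\to0$, and $M\le n^{1-c}$ for large $n$. The features span a dense subspace of $\mathcal H$. So we can fix a finite nonempty set $E$ and coefficients $c_x$, independent of $n$, with
$$\Big\|\psi-\sum_{x\in E}c_x\phi_x\Big\|\le\frac1{4C_F}.$$

Let $P_1$ be a mixture of three components:

- with weight $\theta/2$, the uniform law on the $2M$ layer points, labeled by $f_\varepsilon$;
- with weight $\theta/(2n)$, the uniform law on $E$, where a point keeps its label if it already has one and otherwise gets label $0$;
- with the remaining weight, $P_0$.

With probability at least $1-\theta/2$, no observation comes from the second component. By a Chernoff bound and a union bound, with probability tending to one each layer point is drawn at least $\theta n/(8M)$ times.

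When both events hold, $f_\varepsilon$ interpolates the sample, so
$$\sum_i(\hat f(x_i)-y_i)^2+\delta\|\hat f\|^2\le\delta C_F^2/\varepsilon^2.$$
Thus $\|\varepsilon\hat f\|\le C_F$, and the squared errors at the $2M$ layer points sum to at most $8MC_F^2\rho/(\theta\varepsilon^2)=o(M)$. Consequently,
$$\langle\varepsilon\hat f,\psi_\varepsilon\rangle=\frac1M\sum_j\big(\hat f(z_j')-\hat f(z_j)\big)=1-o(1).$$
Since $\psi_\varepsilon\to\psi$, we get $\varepsilon\sum_{x\in E}c_x\hat f(x)\ge1/2$ for large $n$. So $|\hat f|\ge c/\varepsilon$ at some point of $E$, and
$$\int|\hat f|^pd\mu_1\ge\frac c{n\varepsilon^p}\to\infty.$$
This proves (E.1).

### Step 3: a fixed distribution

Start with any simple $P_0$ and $n_0=1$. Apply Step 2 repeatedly with $\theta_k=2^{-k}/n_{k-1}$ and $A=k$, obtaining $P_k$ and $n_k>n_{k-1}$. Since $P_k\ge(1-\theta_k)P_{k-1}$, labels never change, and $P_k$ converges in total variation to a distribution $P$ with $Y=f^*(X)\in[-1,1]$. For $k\ge1$,
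$$P\ge\tfrac12P_k,\qquad d_{\rm TV}\big(P^{n_k},P_k^{n_k}\big)\le n_k\sum_{j>k}\theta_j\le2^{-k}.$$
Under $P$, the estimator at sample size $n_k$ therefore satisfies $\int|\hat f|^pd\mu\ge k/2$ with probability at least $1-2^{1-k}$. The Borel–Cantelli lemma proves Proposition E.1. Since $|f^*|\le1$, the $L_p$ error is unbounded as well, which completes the proofs of Theorems 5.1 and 5.2. ∎
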